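# What the Regret Rule Implies When It Abstains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret rule of Seror's Random Rule Model treats two finite lotteries as independent, recommends the one whose regret is stochastically smaller, and otherwise abstains. We ask what a decision maker with transitive preferences is committed to if she follows this rule whenever it is active. We characterize her commitments exactly, as unanimity of an explicit one-parameter family of certainty equivalents, and show that each follows from just two applications of the rule. We then count them. When two lotteries on the payoffs $0,\dots,n$ are drawn independently and uniformly, the rule is active with probability $n^{-1/4}$, while its implications settle the choice with probability $n^{-3/16}$, both up to logarithmic factors. On these random menus, as $n$ grows, the rule abstains on nearly all the comparisons that it implies.

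## 1 Introduction

A decision rule is usually judged by the recommendations it makes. A rule that may abstain raises a further question, because its recommendations on some menus can dictate the choice on menus where it says nothing. In the Random Rule Model (RRM) of Seror (2026a), an abstaining rule drops out and its weight passes to the active rules. A person whose preferences agreed with the rule would not drop out. Transitivity would carry the recommendations to other menus, and those menus separate a procedural reading of the rule from a reading in terms of preferences.

This paper determines those menus for the regret rule, REG. It is the only non-attention rule in Seror's library that compares whole distributions. It is active on only 30% of his menus, yet its estimated responsibility is the second largest among the non-attention rules.

An example shows that there is something to determine. Let $X$ pay 12 with probability $1/3$ and nothing otherwise, let $Z$ pay 6 or nothing with equal probabilities, and let $Y$ pay 2 for sure. REG recommends $X$ over $Z$ and $Z$ over $Y$. It abstains between $X$ and $Y$, since choosing $X$ causes regret more often and choosing $Y$ can cause a larger regret.

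The first result is a characterization. Among finite lotteries, a chain of recommendations leads from $X$ to $Y$ if and only if $X$ has the higher mean and

$$\frac{\mathbb E e^{aX}}{\mathbb E e^{-aX}}>\frac{\mathbb E e^{aY}}{\mathbb E e^{-aY}}\qquad\text{for all }a>0.$$

One intermediate lottery always suffices: toss a coin between $X$ and $Y$, and add suitable symmetric noise. The characterization gives the exact set of certainty equivalents compatible with the rule. We also show that only one of the nine other non-attention rules can be used when REG abstains without creating cycles.

The second result measures how much the rule leaves unsaid. Draw two lotteries independently and uniformly from those with payoffs in $\{0,\dots,n\}$. First-order stochastic dominance (FSD) ranks them with probability $2/(n+1)$. We prove that, up to logarithmic factors, REG ranks them with probability $n^{-1/4}$ and its transitive closure does so with probability $n^{-3/16}$. The exponents are the same for a broad class of sampling schemes. The second is also unchanged if the intermediate lottery may exceed the original payoff range by only an arbitrarily small fraction.

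**Related literature.** Regret theory is due to Bell (1982) and Loomes and Sugden (1982). The comparison of $X-Y$ with $Y-X$ that underlies REG appears in statistics as weak joint stochastic dominance (Belzunce and Martínez-Riquelme, 2023). Earlier work asks when a *complete* regret criterion is transitive. Bikhchandani and Segal (2011, 2014) study this question for state-contingent and for independent lotteries. Fishburn (1983) links transitive skew-symmetric bilinear criteria to the weighted utility of Chew (1983), and Bardakhchyan and Allahverdyan (2023) single out the hyperbolic-sine regret function. The family of preferences in our characterization is therefore known. Our contribution is to show that its unanimous verdicts are exactly the consequences of the incomplete rule.

The closest technical antecedents are Pomatto, Strack and Tamuz (2020) and Mu, Pomatto, Strack and Tamuz (2024), who show how independent noise can produce stochastic dominance. Our certainty equivalents are among the monotone additive statistics of the latter paper, and our smoothing step adapts its truncated-Gaussian argument. Those papers study FSD, which is already transitive, and add noise to both options. Here the options stay fixed, and the noise builds a third lottery between them.

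Finally, the two exponents come from persistence theory. The exponent $1/4$ is that of the integrated random walk (Sinai, 1992; Dembo, Ding and Gao, 2013). The exponent $3/16$ arises for random polynomials, in a problem studied by Dembo, Poonen, Shao and Zeitouni (2002) and solved by Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022). We take these exponents as given. We borrow the use of strong approximation from Dembo et al. (2002), and the link between repeated integration and random polynomials from the literature discussed in Aurzada and Kilian (2022). Our work consists in reducing the two regret events, which are bilinear in the lotteries, to these problems.

## 2 Model

### 2.1 Setup

A *lottery* is a finite-support distribution on $\mathbb R$. We represent lotteries by independent random variables, as Seror does when defining regret, and identify a number with the lottery that pays it for sure. A *menu* is a pair of lotteries. At each menu a rule is either *active*, and recommends one option, or abstains. In the RRM, the probability of an option is the weight of the rules recommending it, divided by the weight of all active rules.

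### 2.2 Rule library

The regret from choosing $X$ against $Y$ is $[Y-X]_+$. REG recommends $X$, written $X\succ_R Y$, if $[X-Y]_+$ strictly FSD-dominates $[Y-X]_+$. Define

$$D_{X,Y}(s):=\mathbb P(X-Y>s)-\mathbb P(Y-X>s).$$

This is a right-continuous step function with bounded support, and it is even outside a finite set. The rule requires it to be nonnegative and not identically zero on $s\ge0$. Hence

$$X\succ_R Y\iff D_{X,Y}\ge 0\text{ on }\mathbb R\text{ and }D_{X,Y}\not\equiv0.\tag{1}$$

The library contains nine other non-attention rules. Let the contrast of two payoffs be $|x-y|/(|x|+|y|+1)$.

- MMn, MMx, MMa and MAP choose the higher minimum, maximum, midrange and mode, respectively.
- SAL and SAL2 rank by contrast the pairs formed from one extreme payoff of each lottery. They choose the winner of the first and second pair, respectively.
- REGmed chooses the lower median regret.
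- DIS scores a lottery by the largest contrast between its mode and a lower payoff (zero if there is none), and chooses the lower score. DISmed uses the second-largest contrast when there is one.

These rules abstain on ties. Two attention rules always choose the left and the right option.

### 2.3 Preferences that follow the rule

**Definition 1.** A *preference* is a complete and transitive relation $\succeq$ on lotteries. It *follows* REG if $X\succ_R Y$ implies $X\succ Y$. We write $X\succ_R^*Y$ if a finite chain of one or more recommendations leads from $X$ to $Y$.

The relevant certainty equivalents are

$$V_a(X):=\frac1{2a}\log\frac{\mathbb Ee^{aX}}{\mathbb Ee^{-aX}}\quad(a>0),\qquad V_0(X):=\mathbb EX.$$

They are continuous in $a\in[0,\infty)$. If $X$ is symmetric about $c$, then $V_a(X)=c$ for every $a$.

## 3 Implied Comparisons via Symmetric Noise

This section characterizes the comparisons that the rule forces. It then draws the consequences for risk attitudes and for the rest of the library.

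**Theorem 1 (Transitive closure of the regret rule).** *For any lotteries $X$ and $Y$, the following are equivalent:*

*(i) every preference that follows REG has $X\succ Y$;*

*(ii) $V_a(X)>V_a(Y)$ for every $a\in[0,\infty)$;*

*(iii) there is a lottery $Z$ with $X\succ_RZ\succ_RY$;*

*(iv) $X\succ_R^*Y$.*

*Proof sketch.* Two identities drive the argument. First, for $a\ge0$,

$$\operatorname{sign}\int e^{as}D_{X,Y}(s)\,ds=\operatorname{sign}\big(V_a(X)-V_a(Y)\big).\tag{2}$$

So each $V_a$ represents a preference that follows REG. Second, let $L$ be the equal-probability mixture of $X$ and $Y$, let $S$ be independent and symmetric about zero, and put $Z=L+S$. Then

$$D_{X,Z}(s)=D_{Z,Y}(s)=\tfrac12\,\mathbb E\,D_{X,Y}(s-S).\tag{3}$$

Under (ii), a wide, discretized and truncated Gaussian $S$ makes the right-hand side nonnegative. Appendix A gives the full proof. ∎

For $a>0$, the inequality in (ii) says that $\mathbb E\sinh(a(X-Y))>0$. A direct recommendation requires $\mathbb E\,Q(X-Y)>0$ for every odd, strictly increasing regret function $Q$. Once transitivity is imposed, only the hyperbolic sines and the linear function keep their veto.

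**Corollary 2 (Risk attitudes).**

*(i) Some preference that follows REG is indifferent between $X$ and the sure amount $c$ if and only if $c=V_a(X)$ for some $a\in[0,\infty)$.*

*(ii) If a preference follows REG and is weakly averse to mean-preserving spreads, then $\mathbb EX>\mathbb EY$ implies $X\succ Y$.*

*Proof.* (i) If $c=V_a(X)$, take the preference represented by $V_a$. Otherwise $V_a(X)-c$ has a constant strict sign by continuity, and Theorem 1 excludes indifference.

(ii) Let $X'$ be an independent copy of $X$. The lottery $X-X'+\mathbb EX$ is a mean-preserving spread of $X$ and is symmetric about $\mathbb EX$. By Theorem 1, $X\succeq X-X'+\mathbb EX\succ\mathbb EY\succeq Y$. ∎

**Deferring to another rule.** When REG abstains, the RRM hands the decision to the other rules. Consider the procedure that uses REG when it is active and a rule $f$ otherwise, in the spirit of Manzini and Mariotti (2007).

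**Proposition 3.** *Let $f$ be one of the nine other non-attention rules. The recommendations of this procedure are acyclic if and only if $f$ is MMa.*

*Proof.* If $X\succ_RY$, then $X-Y$ strictly FSD-dominates $Y-X$ by (1). So $\mathbb EX>\mathbb EY$, and $\max X-\min Y\ge\max Y-\min X$. The second inequality says that $X$ has a weakly higher midrange, a link with minimax regret noted by Seror (2026b). With $f=$ MMa, every recommendation therefore raises the pair (midrange, mean) lexicographically, and there is no cycle.

For the other rules, take

$$X=(0,\tfrac16;\ 1,\tfrac12;\ 30,\tfrac13),\qquad Z=(0,\tfrac12;\ 15,\tfrac12),\qquad Y=(6,\tfrac23;\ 7,\tfrac13),$$

where each payoff is followed by its probability. The difference $X-Z$ is at least $15$ with probability $1/3$, negative with probability $1/3$, and never below $-15$. The difference $Z-Y$ is at least $8$ with probability $1/2$ and never below $-7$. Neither is symmetric about zero, so $X\succ_RZ\succ_RY$. REG abstains between $X$ and $Y$, because $\mathbb P(Y>X)=2/3$ while the largest difference favors $X$.

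Seven rules choose $Y$ over $X$ and close a cycle. This is immediate for MMn, MAP and REGmed. SAL and SAL2 do so because the two largest contrasts, $7/8$ and $6/7$, both involve the payoff $0$. DIS and DISmed score $X$ at $1/2$ and $Y$ at $0$. Finally, negating payoffs gives $-Y\succ_R-Z\succ_R-X$. REG abstains on the outer pair, where MMx chooses $-X$. ∎

## 4 Activity on Random Menus

We now compare the number of menus on which the rule is active with the number on which it has implications.

**Assumption 1 (Random menus).** The weights $u_0,\dots,u_n,v_0,\dots,v_n$ are independent draws from a fixed atomless distribution on $(0,\infty)$ with a finite exponential moment. The lotteries $X_n$ and $Y_n$ pay $i\in\{0,\dots,n\}$ with probabilities proportional to $u_i$ and $v_i$, respectively.

Gamma weights give every symmetric Dirichlet distribution, and exponential weights give the uniform distribution on the simplex. In the uniform case each distribution function is a list of $n$ uniform order statistics, so the classical ballot count shows that $X_n$ FSD-dominates $Y_n$ with probability $1/(n+1)$.

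Write $x_n\lesssim y_n$ if $x_n\le(\log n)^Cy_n$ for some constant $C$ and all large $n$. Write $x_n\approx y_n$ if this holds in both directions. Probabilities in the next theorem refer to the draw of the menu.

**Theorem 4 (Stated and implied comparisons).** *Under Assumption 1:*

*(i) $\mathbb P(X_n\succ_RY_n)\approx n^{-1/4}$;*

*(ii) $\mathbb P(X_n\succ_R^*Y_n)\approx n^{-3/16}$;*

*(iii) for every fixed $\varepsilon>0$, the probability that $X_n\succ_RZ\succ_RY_n$ for some $Z$ with integer payoffs in $[-\varepsilon n,(1+\varepsilon)n]$ is also $\approx n^{-3/16}$.*

*In particular, $\mathbb P(X_n\succ_RY_n\mid X_n\succ_R^*Y_n)\approx n^{-1/16}$.*

*Proof sketch.* Read inward from the largest payoff difference, $D_{X_n,Y_n}$ is approximately proportional to the sequence of partial sums of a random walk $W$, which runs for $n/2$ steps and then retraces its path. By (1), activity requires the partial sums of $W$ to stay nonnegative. By (2), an implied comparison requires only that the discounted sums $\sum_lW_lz^l$ be positive for $z\in(0,1]$. These events have exponents $1/4$ and $3/16$.

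The approximation is poor near the extreme payoffs, but it can be repaired there at a cost of a power of $\log n$. Part (iii) uses an explicit noise whose weights mimic discounting at all the relevant rates. Appendices B and C give the full proof. ∎

### Discussion

Let $p(X,Y)$ be the probability of choosing $X$ over $Y$. If a share $q$ of a population has preferences that follow REG, then $p(X,Y)\ge q$ whenever $X\succ_R^*Y$. By Theorem 1, no other comparison is forced on these agents.

The RRM behaves differently at every menu where $X\succ_R^*Y$ and REG abstains. Take $Z$ from Theorem 1, and hold the weights of the other rules fixed and positive. As the weight of REG grows, $p(X,Z)$ and $p(Z,Y)$ tend to one, while $p(Y,X)>0$ does not move. The inequality $p(X,Z)+p(Z,Y)+p(Y,X)\le2$, which every random utility model satisfies, eventually fails.

Theorem 1 thus gives a recipe for menus that distinguish the two readings of the rule. Under Assumption 1, Theorem 4 shows that such menus eventually outnumber those on which the rule is active.

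## 5 Conclusion

Abstention by the regret rule has two possible meanings. Either the certainty equivalents $V_a$ fail to agree strictly, and the rule forces nothing, or they agree, and the choice is two recommendations away. On large random menus, comparisons of the second kind make up nearly all of the rule's implications.

The results have limits. The ratio $n^{-1/16}$ vanishes slowly, so Theorem 4 is not a numerical prediction for the lotteries with at most ten outcomes in Seror's data. We have not determined the logarithmic factors. Both theorems also rest on the independent coupling built into REG, and other couplings may have different transitive closures.

# Appendix

## A Proof of Theorem 1

Write $D=D_{X,Y}$ and $\hat D(a)=\int e^{as}D(s)\,ds$. The implications (iii) ⇒ (iv) ⇒ (i) are immediate. Step 1 proves (i) ⇒ (ii), and the remaining steps prove (ii) ⇒ (iii).

**Step 1 (the transform).** Integration by parts gives $\hat D(0)=2(\mathbb EX-\mathbb EY)$ and, for $a>0$,

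$$a\hat D(a)=\mathbb Ee^{aX}\,\mathbb Ee^{-aY}-\mathbb Ee^{aY}\,\mathbb Ee^{-aX}.$$

This proves (2). By (1), each $V_a$ represents a preference that follows REG, so (i) implies (ii).

**Step 2 (the intermediate lottery).** Let $Z=L+S$ as in the text. Since $S$ is symmetric,

$$D_{X,Z}(s)=\mathbb P(X-L>s+S)-\mathbb P(L-X>s-S)=\mathbb E\,D_{X,L}(s-S).$$

Also $D_{X,L}=\frac12D_{X,X}+\frac12D=\frac12D$. The same computation applies to $D_{Z,Y}$, which proves (3).

Assume (ii), so that $\hat D>0$ on $[0,\infty)$. The function in (3) has integral $\hat D(0)/2>0$. It therefore suffices to find a symmetric lottery $S$ with $\mathbb E\,D(s-S)\ge0$ for all $s\ge0$.

**Step 3 (the noise).** Let $\rho>0$ be the smallest number such that $D$ vanishes outside $[-\rho,\rho]$. Since $D$ is even outside a finite set, it equals a nonzero constant $\kappa$ on some interval $(\rho-\eta,\rho)$ with $0<\eta\le\rho$. We have $\kappa>0$, because otherwise $\hat D(a)<0$ for large $a$. Note also that $|D|\le1$ and $D(\rho)=0$.

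Fix $A>0$ with $\kappa\eta e^{A\eta/4}>8\rho$. Take $\sigma\ge1$ with $b:=A\sigma^2\ge4\rho$, and take $0<h\le\eta/4$. Let $S$ put mass proportional to $e^{-x^2/(2\sigma^2)}$ on each $x\in h\mathbb Z\cap[-b,b]$. For $s\ge0$, the substitution $t=s-x$ shows that $\mathbb E\,D(s-S)$ has the sign of

$$\Sigma:=h\sum_{t\in s+h\mathbb Z,\ t\ge s-b}D(t)\psi(t),\qquad\psi(t):=\exp\Big(\frac{st}{\sigma^2}-\frac{t^2}{2\sigma^2}\Big).$$

The constraint $t\le s+b$ is omitted because it does not bind on the support of $D$.

**Step 4 (the case $0\le s\le b-\rho$).** Here the constraint $t\ge s-b$ does not bind either. Put $a=s/\sigma^2\in[0,A]$. Then $\Sigma$ is a Riemann sum of $D(t)e^{at-t^2/(2\sigma^2)}$, whose total variation is bounded uniformly in $a$ and $\sigma$. So $\Sigma=\hat D(a)+O(h+\sigma^{-2})$, uniformly in $s$. As $\hat D$ has a positive minimum on $[0,A]$, we can fix $\sigma$ large and $h$ small so that $\Sigma>0$ for all these $s$.

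**Step 5 (the case $s>b-\rho$).** If $s-b>\rho-\eta$, no term of $\Sigma$ is negative. Otherwise the sum includes every grid point of $(\rho-\eta/2,\rho)$, and there are at least $\eta/(4h)$ of them. Negative terms occur only in $[-\rho,\rho-\eta]$, which contains at most $2\rho/h$ grid points. On $[-\rho,\rho]$ we have $(\log\psi)'\ge(b-2\rho)/\sigma^2\ge A/2$. Hence

$$\Sigma\ge\psi(\rho-\eta)\big(\tfrac14\kappa\eta e^{A\eta/4}-2\rho\big)>0.\qquad∎$$

## B The Gaussian Benchmark

**Notation.** Throughout, $n$ is large and $\lambda:=(\log n)^2$. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to constant factors.

Let $\gamma_0,\gamma_1,\dots$ be independent standard normal variables, and put

$$B_l:=\gamma_0+\dots+\gamma_l,\qquad g(z):=\sum_i\gamma_iz^i=(1-z)\sum_lB_lz^l.$$

**Known results.** We use the following facts.

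**(F1)** Increasing events of independent random variables are positively correlated (Harris's inequality).

**(F2)** A random walk with i.i.d. symmetric atomless steps stays positive for $m$ steps with probability $\asymp m^{-1/2}$ (Sparre Andersen's theorem).

**(F3)** Let $\xi_i$ be i.i.d. and centered, with variance $\sigma^2$ and $\mathbb Ee^{c|\xi_i|}<\infty$ for some $c$. Then $|\sum_ix_i\xi_i|\le\lambda\|x\|_2$ outside an event whose probability is negligible uniformly in the fixed vector $x$ (Bernstein's inequality). Moreover, the first $n$ partial sums can be coupled with those of $(\sigma\gamma_i)$ so that they differ by at most $\lambda$ outside a negligible event (Komlós, Major and Tusnády, 1976).

**(F4)** $\mathbb P(\sum_{l\le k}B_l\ge0\text{ for all }k<m)\asymp m^{-1/4}$ (Dembo, Ding and Gao, 2013).

**(F5)** $\mathbb P(g>0\text{ on }[0,1-\epsilon])\asymp\epsilon^{3/16}$ as $\epsilon\downarrow0$.

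For (F5), FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) show that $g$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $\asymp\epsilon^{3/8}$. The process $g(\tanh t)/\cosh t$ has covariance $\operatorname{sech}(t-t')$ and so is stationary. It therefore avoids zero on any interval of length $T$ with probability $\asymp e^{-3T/8}$. The interval $[0,1-\epsilon]$ corresponds to $T=\frac12\log(1/\epsilon)+O(1)$, and the two signs are equally likely.

**The folded walk.** Let $G^n_l:=B_{\min(l,\,n-1-l)}$ for $0\le l<n$, and $G^n_l:=0$ otherwise. For finitely supported sequences $w$ that vanish at negative indices, define

$$\mathcal K_1:=\Big\{w:\sum_{l\le k}w_l\ge0\ \ \forall k\Big\},\qquad\mathcal K_2:=\Big\{w:\sum_lw_lz^l\ge0\ \ \forall z\in[0,1]\Big\}.$$

Both sets are preserved by positive scaling, by shifting to the right, and by increasing entries. Finally, set

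$$r:=\lceil\lambda^4\rceil,\quad M:=\lfloor n/\lambda^5\rfloor,\quad N:=\lfloor M/\lambda\rfloor,\quad b:=rM,\quad\phi_n(j):=(b-|j-b|)_+^r.$$

The sequence $\phi_n$ is supported in $[0,2b]$ and symmetric about $b$, and $b=o(n)$.

**Lemma B.1.** *With $*$ denoting convolution,*

$$\mathbb P(G^n\in\mathcal K_1)\approx n^{-1/4},\qquad\mathbb P(G^n\in\mathcal K_2)\lesssim n^{-3/16},\qquad\mathbb P(\phi_n*G^n\ge0)\gtrsim n^{-3/16}.$$

*Proof.* Write $G=G^n$, $\phi=\phi_n$ and $z_0=e^{-1/M}$. Let $\Omega$ be the event that

$$|B_l|\le\lambda\sqrt{l+1}\ \text{ for all }l<n,\qquad\sum_{l\ge n/2}e^{-l/(2M)}\big(|B_l|+|G_l|\big)\le1.$$

Its complement is negligible, by Gaussian tail bounds and Markov's inequality, since $n/M\ge\lambda^5$.

**Step 1 (upper bounds).** We have $G_l=B_l$ for $l<n/2$, so (F4) gives the upper bound for $\mathcal K_1$. On $\Omega$, the event $G\in\mathcal K_2$ implies $g\ge-1$ on $[0,z_0]$. Writing $g(z)=\gamma_0+z\tilde g(z)$, where $\tilde g$ is a copy of $g$ independent of $\gamma_0$, we obtain

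$$\mathbb P(\gamma_0>1)\,\mathbb P(g\ge-1\text{ on }[0,z_0])\le\mathbb P(g>0\text{ on }[0,z_0])\asymp M^{-3/16}.$$

This gives the bound for $\mathcal K_2$.

**Step 2 (controlling the middle of the walk).** Let $H$ be the increasing event that $B_l\ge0$ for $N\le l<n$ and $B_l\ge\sqrt M$ for $M\le l<2M$. Embed $B$ in a Brownian motion. The first requirement has probability at least $c\sqrt{N/n}$ by the arcsine law, and the second has probability at least $c$ by scaling. By (F1), $\mathbb P(H)\gtrsim1$.

On $H\cap\Omega$, negative entries of $G$ occur only among the first $N$ and the last $N$ of the positions $0,\dots,n-1$. Each of these two blocks has total absolute value at most $\lambda N^{3/2}\le M^{3/2}/\sqrt\lambda$. The entries with $M\le l<2M$ sum to at least $M^{3/2}$.

Consequently $\sum_{l\le k}G_l\ge0$ for every $k\ge2M$. Intersecting with the event of (F4) for $m=2M$ and using (F1) gives the lower bound for $\mathcal K_1$.

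**Step 3 (positivity with a margin).** Let $h_i=\lambda^{-2}(\sqrt{i+1}-\sqrt i)$ for $i<n$ and $h_i=0$ otherwise, so that $\|h\|_2^2\le\lambda^{-4}(1+\log n)$. Let $E$ be the increasing event that $g(z)>\sum_ih_iz^i$ on $[0,z_0]$. A Gaussian change of mean gives

$$\mathbb P(E)=\mathbb E\Big[\mathbf 1\{g>0\text{ on }[0,z_0]\}\,e^{-\sum_ih_i\gamma_i-\|h\|_2^2/2}\Big].$$

Outside a negligible event, $|\sum_ih_i\gamma_i|\le\lambda\|h\|_2=o(1)$. So $\mathbb P(E)\gtrsim n^{-3/16}$ by (F5), and $\mathbb P(E\cap H\cap\Omega)\gtrsim n^{-3/16}$ by (F1).

It remains to show that $(\phi*G)_k\ge0$ on $E\cap H\cap\Omega$. This sequence vanishes for $k\le0$ and is symmetric about $b+(n-1)/2$, so two ranges of $k$ need checking.

**Step 4 (the range $1\le k\le b$).** Put $\tau=k/r\le M$. Since $b<n/2$,

$$k^{-r}(\phi*G)_k=\sum_{l\ge0}(1-l/k)_+^rB_l.$$

For $x\ge0$ we have the elementary bounds $|e^{-x}-(1-x/r)_+^r|\le x^2e^{-x}/r\le3e^{-x/2}/r$. Taking $x=l/\tau$ gives

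$$k^{-r}(\phi*G)_k\ge\sum_le^{-l/\tau}B_l-\frac3r\sum_le^{-l/(2\tau)}|B_l|.$$

On $E$, the first sum is at least $\lambda^{-2}\sum_{l<n}e^{-l/\tau}\sqrt{l+1}\ge c\lambda^{-2}(1+\tau)^{3/2}$. On $\Omega$, the subtracted term is at most $C\lambda^{-3}(1+\tau)^{3/2}$. The difference is positive for large $n$, uniformly in $k$.

**Step 5 (the range $b<k\le b+(n-1)/2$).** Here $k<n-N$, so the last block of $G$ does not enter the convolution. For $0\le l<N$ and $M\le l'<2M$, we claim that $\phi(k-l')\ge\phi(k-l)/16$. If $k-l'\ge b$, this holds because $\phi$ is nonincreasing beyond $b$. Otherwise $b-2M<k-l'<b$, and

$$\phi(k-l')\ge b^r(1-2/r)^r\ge b^r/16=\tfrac1{16}\max\phi.$$

By Step 2,

$$(\phi*G)_k\ge\Big(\max_{0\le l<N}\phi(k-l)\Big)M^{3/2}\Big(\frac1{16}-\frac1{\sqrt\lambda}\Big)\ge0.\qquad∎$$

## C Proof of Theorem 4

Rescale the weights to have mean one. The event in (iii) is contained in the event in (ii). It thus suffices to prove the upper bounds in (i) and (ii) and the lower bounds in (i) and (iii).

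**Step 1 (linearization).** The function $D_{X_n,Y_n}$ is constant on each interval $[j,j+1)$ with $j$ an integer, and vanishes outside $[-n,n)$. Define

$$d_k:=\Big(\sum_iu_i\Big)\Big(\sum_jv_j\Big)D_{X_n,Y_n}(n-1-k).$$

Then $d$ is supported on $0\le k<2n$, satisfies $d_k=d_{2n-1-k}$, and for $0\le k<n$,

$$d_k=\sum_{i+j\le k}\big(u_{n-i}v_j-u_iv_{n-j}\big).\tag{C.1}$$

By (1), $X_n\succ_RY_n$ if and only if $d\ge0$ and $d\neq0$. By Theorem 1 and (2), $X_n\succ_R^*Y_n$ if and only if $\sum_kd_kz^k>0$ on $(0,1]$.

For $0\le l<n$, put

$$U_l:=\sum_{i\le l}(u_{n-i}-u_i),\qquad U'_l:=\sum_{i\le l}(v_i-v_{n-i}),\qquad W_l:=U_l+U'_l.$$

Then $W_l=W_{n-1-l}$. The steps of $W$ with index $i<n/2$ are i.i.d. and symmetric, with some variance $\sigma^2>0$.

Let $J$ denote convolution with the indicator of $\{0,\dots,n\}$. If $w$ is supported on $0\le l<n$ and $w_l=w_{n-1-l}$, then $(Jw)_k=\sum_{l\le k}w_l$ for $k<n$, and $(Jw)_k=(Jw)_{2n-1-k}$. Inequalities between $d$ and such a $Jw$ therefore need checking only for $0\le k<n$.

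Substitute $u_i=1+\xi_i$ and $v_j=1+\xi'_j$ in (C.1). The constant terms cancel, the linear terms sum to $(JW)_k$, and the remainder is

$$\sum_{i\le k}\xi_{n-i}\sum_{j\le k-i}\xi'_j-\sum_{i\le k}\xi_i\sum_{j\le k-i}\xi'_{n-j}.$$

By (F3), outside a negligible event every inner sum is at most $\lambda\sqrt{k+1}$ in absolute value. Conditionally on $\xi'$, each outer sum then has a coefficient vector of norm at most $\lambda(k+1)$. Applying (F3) again, we find that outside a negligible event

$$|d_k-(JW)_k|\le2\lambda^2(k+1)\qquad\text{for all }0\le k<n.\tag{C.2}$$

**Step 2 (upper bounds).** By (F3), couple $W$ with $G^n$ so that $|W_l-\sigma G^n_l|\le\lambda$ for all $l$, outside a negligible event. Let $w_l=\sigma G^n_l+3\lambda^2$ for $0\le l<n$, and $w_l=0$ otherwise. By (C.2), $d\le Jw$ outside a negligible event. There, $X_n\succ_RY_n$ implies $w\in\mathcal K_1$, and $X_n\succ_R^*Y_n$ implies $w\in\mathcal K_2$.

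To remove the shift $3\lambda^2$, let $m=\lceil9\lambda^4/\sigma^2\rceil$ and consider $G^{n+2m}$. Its middle $n$ entries are $B_{m-1}$ plus a copy of $G^n$ that is independent of $B_0,\dots,B_{m-1}$. By (F1) and (F2), with probability at least $cm^{-1/2}$ these $m$ values are positive and $B_{m-1}\ge\sqrt m$. In that case $\sigma G^{n+2m}$ dominates a shifted copy of $w$ entry by entry. Hence

$$cm^{-1/2}\,\mathbb P(w\in\mathcal K_i)\le\mathbb P(G^{n+2m}\in\mathcal K_i),\qquad i=1,2.$$

Since $m=O(\lambda^4)$, Lemma B.1 gives both upper bounds.

**Step 3 (controlling the extreme payoffs).** Now let $m$ be the smallest even integer with $m\ge36\lambda^4$. Let $F$ be the event that $U_l>0$ and $U'_l>0$ for all $l<m$, and $W_l\ge\sqrt m$ for $m/2\le l<m$. The last requirement has probability at least $c$ by Donsker's theorem. All three are increasing in the independent steps of $U$ and $U'$, so $\mathbb P(F)\ge c/m$ by (F1) and (F2).

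Rearranging (C.1) gives

$$d_k=\sum_{j\le k}v_jU_{k-j}+\sum_{i\le k}u_iU'_{k-i}.$$

Thus $d_k>0$ for all $0\le k<m$ on $F$.

**Step 4 (a Gaussian minorant).** Put $n'=n-2m$. The sequence $(W_l-W_{m-1})_{m\le l<n-m}$ is a folded walk of length $n'$ that is independent of $F$. By (F3), couple it to within $\lambda$ with $\sigma G^{n'}$, also independent of $F$. Let $w$ now denote $\sigma G^{n'}$ shifted right by $m$ places.

On $F$, outside a negligible event, $W_l-w_l\ge0$ for all $0\le l<n$, and

$$W_l-w_l\ge\sqrt m-\lambda\ge5\lambda^2\qquad\text{for }m/2\le l<n-m/2.$$

For $m\le k<n$, at least half of the indices $0,\dots,k$ lie in this range. So (C.2) gives

$$d_k-(Jw)_k\ge\big(\tfrac52-2\big)\lambda^2(k+1)>0.$$

For $0\le k<m$, Step 3 gives $d_k>0=(Jw)_k$. Therefore $d_k>(Jw)_k$ for all $0\le k<2n$.

**Step 5 (lower bounds).** If in addition $G^{n'}\in\mathcal K_1$, then $Jw\ge0$, so $X_n\succ_RY_n$. By independence and Lemma B.1, this happens with probability $\gtrsim n^{-1/4}$, which proves (i).

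Suppose instead that $\phi*G^{n'}\ge0$, where $\phi=\phi_{n'}$ is centered at $b=o(n)$. Jointly with the event of Step 4, this has probability $\gtrsim n^{-3/16}$. Then $\phi*d\ge J(\phi*w)\ge0$, and the first inequality is strict somewhere.

Let $S$ take the value $j-b$ with probability proportional to $\phi(j)$. It is symmetric about zero, and $\mathbb E\,D_{X_n,Y_n}(n-1-k-S)$ is a positive multiple of $(\phi*d)_{k+b}$ for every integer $k$. By (1) and (3), the lottery $Z=L+S$ satisfies $X_n\succ_RZ\succ_RY_n$. Its payoffs are integers in $[-b,n+b]$, which lies in $[-\varepsilon n,(1+\varepsilon)n]$ for large $n$. This proves (iii), and with it (ii). ∎
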